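# Distributionally Robust Output Feedback Without a Model: An Order-Free Gain Bound That Holds in the 1-Norm and Fails in the 2-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust system level synthesis (DR-SLS) treats model mismatch with an affine policy, a nominal model and a small-gain condition in the induced 1-norm. We ask how much model knowledge is needed when the policy may be nonlinear. The plants are discrete-time, linear time-invariant (LTI) and unconstrained, with $d$ inputs and outputs in total. All policies are deterministic and strictly causal.

For each $\beta\ge100$ we construct one output feedback policy, computed by linear programming, with the following guarantee. Suppose some LTI controller achieves an induced 1-norm of at most $\beta$ from input and output disturbances to inputs and outputs. Then, on every horizon and for every disturbance, the 1-norm of our trajectory is at most $\exp(d^2\beta^{21})$ times that controller's. No nominal model and no bound on order, delay or decay rate is used.

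Consider any family of innovation-form models with zero initial state and predictors uniformly bounded in the 1-norm. Let the Wasserstein radius be proportional to the horizon, and the mean sample norm at most proportional to it. We deduce that one policy has bounded worst-case 1-norm cost per step if and only if the known-model optimal costs per step are uniformly bounded.

The gain theorem is false in the 2-norm, even for rational single-input single-output plants. Our constant is too large for practical use, and no constant polynomial in $\beta$ and $d$ is possible.

## I. Introduction

A controller designed from data has an inexact model and an inexact disturbance distribution. Li, Shi, Jones, Yorke-Smith and Keviczky [1] treat both errors under output feedback by combining system level synthesis (SLS) [2] with Wasserstein distributionally robust optimization [3]. They measure signals and mismatch in the 1-norm and optimize over affine policies. Their reformulation requires $\gamma_1\|\hat\Phi_u\|<1$, where $\gamma_1$ is the mismatch radius and $\hat\Phi_u$ is the nominal input response. An unstable plant needs a substantial input response, so this condition limits the admissible mismatch.

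This raises a basic question: which model families admit one policy whose worst-case cost per step stays bounded as the horizon grows? It is clearly necessary that the models could be controlled with a uniform bound if the true one were revealed. We show that, in the 1-norm and for LTI models with bounded predictors, this is also sufficient.

For certain unstructured families, nonlinear feedback is known to give no advantage [4]. Adaptive control does succeed for many others. Mårtensson [5] needs only the order of a stabilizing controller, but obtains no uniform gain. Finite gains were obtained by Cusumano and Poolla [6], through covers of the model set by Buchstaller and French [7], and for finite sets by Rantzer and Kjellqvist [8], [9]. Yu, Ho and Wierman [10] combine SLS with online model selection in a compact parameter set.

Closest in method are Chen and Hazan [11] and Chen, Ghai, Hazan and Megretski [12]. We borrow from them the use of large probing impulses, scaled to the accumulated signal norm and restarted at a threshold. Their bounds are for state feedback and are exponential in the state dimension. Underactuated and partially observed plants are left open in [12]. To our knowledge, no earlier gain bound depends only on the number of channels and on the gain achievable with a known model.

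Three difficulties arise. First, the class of plants has no finite cover, since it contains delays of every length. Second, it has no common stabilizing linear controller. Third, an experiment must be stopped when it diverges, so it reveals only finitely many lags.

Our contributions are as follows.

- **An order-free gain bound (Theorem 1).** For $\beta\ge100$, one switched affine policy is within a factor $\exp(d^2\beta^{21})$, on every LTI plant, of every strictly causal LTI controller with closed-loop 1-norm at most $\beta$.
- **A criterion for bounded distributionally robust cost (Theorem 2).** For LTI families with bounded predictors and zero initial state, and with the scaling stated in the abstract, model knowledge does not affect whether the cost per step is bounded. Time-invariant additive mismatch of any radius around a stabilized nominal model is also covered (Corollary 1).
- **Failure in the 2-norm (Theorem 3).** There is a family of rational scalar plants with uniformly bounded optimal $H^\infty$ gain on which every policy has infinite worst-case $\ell_2$ gain.

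These results concern achievable cost. The signal constraints of [1] are not imposed.

Section II states the problem. Section III constructs and analyzes the policy. Section IV gives the distributionally robust consequences, Section V proves the negative results, and Section VI concludes.

**Notation:** Signals and causal LTI operators are real formal power series $X=\sum_{t\ge0}X_tz^t$ in the unit delay $z$. For constant vectors and matrices, $\|\cdot\|$ is the 1-norm and the induced 1-norm. The $j$th unit vector, also viewed as an impulse at time zero, is $\iota_j$. We put

$$\|X\|_{[T]}=\max_j\sum_{t<T}\|X_t\iota_j\|,\qquad \|X\|=\sup_T\|X\|_{[T]}.$$

Thus $\|X\|_{[T]}$ is the induced 1-norm of the block Toeplitz matrix of $X$ over $T$ steps, and it is submultiplicative. Superscripts $y$ and $u$ select output and input blocks. The Euclidean signal norm is $\|\cdot\|_{\ell_2}$.

## II. Problem Formulation

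The model in [1] is the innovation form

$$x_{t+1}=Ax_t+Bu_t+Le_t,\qquad y_t=Cx_t+Du_t+e_t,$$

with $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^q$. Its input-output description is

$$y=Gu+\mathbf y_0+\Theta e, \tag{1}$$

where $\mathbf y_0$ is the free response and $\Theta_0=I$. We study the more general system

$$y-w^y=G(u-w^u). \tag{2}$$

Here $G$ is any $q\times m$ power series, possibly unstable or irrational, and $w=\operatorname{col}(w^y,w^u)$ is an arbitrary disturbance. System (1) is the case $w=\operatorname{col}(\mathbf y_0+\Theta e,0)$.

Write $\eta=\operatorname{col}(y,u)$ and $d=q+m$. A *policy* is a sequence of Borel maps $u_t=\pi_t(y_0,\dots,y_{t-1})$. A *controller* is an $m\times q$ series $K$ with $K_0=0$. Under $u=Ky$ we have $\eta=\Pi(G,K)w$, where

$$\Pi(G,K)=\begin{bmatrix}I\\K\end{bmatrix}(I-GK)^{-1}\begin{bmatrix}I&-G\end{bmatrix}. \tag{3}$$

The first block column is the SLS response of [1]. Up to signs and an identity block, the whole matrix is the response used in [13]. It is also the parallel projection of [14].

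Let $E=\Pi(G,K^\circ)$ and $F=\Pi(G,K)$ be responses of the same plant. Direct multiplication gives

$$EF=E,\qquad FE=F,\qquad E_0=\begin{bmatrix}I&-G_0\\0&0\end{bmatrix}. \tag{4}$$

Moreover, $F\xi=\xi$ whenever $\xi^u=K\xi^y$. Every trajectory of (2), under any policy, satisfies

$$E\eta=Ew. \tag{5}$$

Fix $\beta\ge100$. Our only assumption on the plant, for a horizon $T$, is the following.

**Assumption 1:** There is a controller $K^\circ$ such that $E=\Pi(G,K^\circ)$ satisfies $\|E\|_{[T]}\le\beta$.

The policy may depend on $q$, $m$ and $\beta$. It is not given $G$, $K^\circ$, $T$ or a bound on $w$.

## III. Synthesis With Switched Affine Policies

The policy repeatedly measures its own closed-loop impulse response and redesigns the controller from it. We first show how to recover a controller from an approximate response. We then define the policy and bound the number of informative redesigns.

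### A. Controller Recovery From an Approximate Response

Let $\|\cdot\|_*$ be a submultiplicative seminorm on $d\times d$ series with $\|I\|_*=1$. Define

$$\delta_*(X,Y)=\max\{\|X(I-Y)\|_*,\ \|Y(I-X)\|_*\}.$$

By (4), $\delta_*$ vanishes on any two responses of the same plant. We write $\delta_{[\ell]}$ when the seminorm is $\|\cdot\|_{[\ell]}$.

**Lemma 1:** For all $X,Y,Y'$,

$$\delta_*(X,Y')\le\delta_*(X,Y)+(1+\|X\|_*)\|Y-Y'\|_*. \tag{6}$$

If $\|X\|_*,\|V\|_*\le\beta$, then for every $Y$,

$$\delta_*(X,V)\le3\beta\max\{\delta_*(X,Y),\delta_*(V,Y)\}. \tag{7}$$

**Proof:** The triangle inequality gives (6). For (7), use

$$X(I-V)=X(I-Y)(I-V)+XY(I-V)$$

and the same identity with $X$ and $V$ exchanged. $\square$

Call $X$ *normalized* if $X_0=\begin{bmatrix}I_q&*\\0&0\end{bmatrix}$. Then $H=X-X^2$ has $H_0=0$, so the standard formula for lifting idempotents defines a power series

$$\hat X=\tfrac12I+(X-\tfrac12I)(I-4H)^{-1/2}
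=X+(X-\tfrac12I)\sum_{i\ge1}\binom{2i}{i}H^i. \tag{8}$$

All factors commute and $(X-\frac12I)^2=\frac14(I-4H)$. Hence $\hat X^2=\hat X$. Also $\hat X_0=X_0$, so

$$K_X=\hat X^{uy}(\hat X^{yy})^{-1}$$

is a controller. The matrix $\hat X$ fixes its own first block column, which is $\operatorname{col}(I,K_X)\hat X^{yy}$. Therefore, for every plant $G$,

$$\hat X\,\Pi(G,K_X)=\Pi(G,K_X). \tag{9}$$

The next lemma shows that accuracy over $\ell$ lags gives a controller that works for $2\ell$ steps.

**Lemma 2:** (horizon doubling) Let $1\le\ell\le k\le2\ell$, let $E=\Pi(G,K^\circ)$, and let $X$ be normalized. If $\|E\|_{[k]},\|X\|_{[k]}\le\beta$ and $\delta_{[\ell]}(X,E)\le\beta^{-5}$, then

$$\|\Pi(G,K_X)\|_{[k]}\le4\beta^8.$$

**Proof:** Set $c_t=1$ for $t<\ell$, $c_t=\beta^{-7}$ for $\ell\le t<k$, and $c_t=0$ otherwise. These weights are nonincreasing and $k\le2\ell$, so $c_{s+t}\le c_sc_t$. Consequently,

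$$\|Y\|_*=\max_j\sum_tc_t\|Y_t\iota_j\|$$

is a submultiplicative seminorm. It satisfies $\beta^{-7}\|Y\|_{[k]}\le\|Y\|_*\le\|Y\|_{[k]}$. Splitting the sums at $\ell$ gives

$$\delta_*(X,E)\le\beta^{-5}+\beta^{-7}\beta(1+\beta)\le3\beta^{-5}.$$

By (7) with $V=X$ and $Y=E$, we have $\|H\|_*\le9\beta^{-4}\le\beta^{-3}$. Since $\binom{2i}{i}\le4^i/2$ for $i\ge1$, (8) yields

$$\|\hat X-X\|_*\le(\beta+\tfrac12)\,4\|H\|_*\le5\beta^{-2}.$$

It follows that

$$\|\hat X(I-E)\|_*\le3\beta^{-5}+5\beta^{-2}(1+\beta)\le\tfrac12,
\qquad \|\hat XE\|_*\le\|\hat X\|_*+\tfrac12\le2\beta.$$

Put $F=\Pi(G,K_X)$. By (9) and $EF=E$,

$$F=\hat XE+\hat X(I-E)F.$$

Thus $\|F\|_*\le4\beta$, and so $\|F\|_{[k]}\le4\beta^8$. $\square$

### B. The Control Policy

**Algorithm 1** (the policy $\pi^\beta$)

1. Apply $u_t=0$ up to and including the first time at which $y_t\ne0$. Set $K=0$.

2. For $j=1,\dots,d$, run the following *epoch*. Let $t_0$ be its starting time, and define
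   $$S=\|\eta\|_{[t_0]},\qquad M=\beta^{21}S,\qquad \eta^+=\sum_{t\ge0}\eta_{t_0+t}z^t,\qquad \xi=\iota_j+\eta^+/M.$$
   At local times $t=0,1,\dots$, test whether
   $$\|\xi\|_{[t]}+\|(K\xi^y)_t\|\le\beta^9. \tag{10}$$
   If so, apply the input for which $\xi^u_t=(K\xi^y)_t$. Otherwise the epoch stops with length $\ell_j=t$, and the next epoch starts at this same time.

3. Let $\ell=\min_j\ell_j$. Let the $j$th column of $Z$ be the signal $\xi$ of epoch $j$, truncated to its first $\ell$ coefficients. Find a normalized polynomial $X$ **of least degree** such that
   $$\deg X<\ell,\qquad\|X\|\le\beta,\qquad\delta_{[\ell]}(X,Z)\le\beta^{-7}. \tag{11}$$
   Set $K=K_X$, or $K=0$ if (11) is infeasible. Return to Step 2.

One pass through Steps 2 and 3 is a *round*, and $\ell$ is its *length*.

Since $K_0=0$, test (10) uses only past outputs. It always holds at $t=0$, so every length is at least one. For each degree, (11) is a linear feasibility problem with $O(d^2\ell)$ variables and constraints. Ties are broken lexicographically, which makes the policy Borel.

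**Remark 1:** Within an epoch, the policy is an affine law $u=Ky+p$ of the kind parameterized in [1]. Its bias $p=M(K\iota_j^y-\iota_j^u)$ acts as the probe.

### C. The Gain Bound

In this subsection, fix $G$, $T$ and $E$ as in Assumption 1. Fix also a disturbance $w$, and put

$$\nu=\|Ew\|_{[T]}.$$

This is the cost that $K^\circ$ would incur.

**Lemma 3:** (one epoch) Consider an epoch that starts at $t_0<T$ and applies $n\ge1$ inputs before time $T$. Let $F=\Pi(G,K)$ be the response of its controller. Then

$$\|\eta\|_{[t_0+n]}\le\beta^{32}\max\{S,\nu\}. \tag{12}$$

If $S\ge\nu$, the following also hold.

1. $\|\xi\|_{[n]}\le2\beta^{10}$.
2. $\xi=F(\iota_j+r)$ modulo $z^n$, for some $r$ with $\|r\|_{[n]}\le\beta^{-19}$.
3. If $\|F\|_{[k]}\le4\beta^8$ and the epoch stops at a time before $T$, then $n\ge k$.

**Proof:** Let $t_1=t_0+n-1$. Test (10) held at this time. Hence all samples up to $t_1$, other than $y_{t_1}$, have total norm at most

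$$S+M+\beta^9M\le(\beta^9+2)M.$$

Take the output rows of (5) at time $t_1$ and use the form of $E_0$ in (4). This gives

$$\|y_{t_1}\|\le\nu+\beta(\beta^9+2)M.$$

Adding the two bounds gives $\|\eta\|_{[t_0+n]}\le\nu+2\beta^{31}S$, which implies (12). If $\nu\le S$, we also get

$$\|\xi\|_{[n]}\le\beta^9+1+\|y_{t_1}\|/M\le(1+\beta)(\beta^9+2)\le2\beta^{10}.$$

For the last two claims, consider the trajectory obtained with the same $w$ if this epoch is never stopped. It agrees with the actual one before time $t_0+n$. Write it as $\eta^-+z^{t_0}\eta^+$, where $\|\eta^-\|=S$. By (5),

$$z^{t_0}E\eta^+=Ew-E\eta^-.$$

Thus $r=E\eta^+/M$ satisfies

$$\|r\|_{[T-t_0]}\le(\nu+\beta S)/M\le\beta^{-19}.$$

On this trajectory $\xi^u=K\xi^y$. Using $F=FE$, we obtain $\xi=F\xi=F(\iota_j+r)$, which proves claim 2.

In claim 3, suppose that $n<k$. Then $n+1\le\min\{k,T-t_0\}$, so the unstopped trajectory has $\|\xi\|_{[n+1]}\le8\beta^8<\beta^9$. Test (10) would then have held at local time $n$, a contradiction. $\square$

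Call a round *informative* if it starts with $S\ge\nu$ and its last epoch stops at a time before $T$. Since $S$ is nondecreasing, the informative rounds are consecutive. The policy does not need to recognize them.

Doubling alone would bound their number by about $\log_2T$. The least-degree rule removes the dependence on $T$.

**Lemma 4:** (number of redesigns) There are at most $2(1+d\beta^{19})$ informative rounds.

**Proof:** *Partition of the lags.* Partition $\{1,\dots,T\}$ from left to right into intervals $[a,b]$, taking each $b\le T$ as large as possible subject to

$$\sum_{a\le t<b}\|E_t\|\le\beta^{-18}. \tag{13}$$

Every interval except the last has $b<T$ and $\sum_{a\le t\le b}\|E_t\|>\beta^{-18}$. Since $\sum_{t<T}\|E_t\|\le d\beta$, there are at most $1+d\beta^{19}$ intervals. We show that each contains the lengths of at most two informative rounds.

*Accuracy of the data.* Consider an informative round with length $\ell\in[a,b]$, controller $K$ and response $F=\Pi(G,K)$. By Lemma 3,

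$$Z=F(I+N)\ \text{ modulo }z^\ell,\qquad\|N\|_{[\ell]}\le\beta^{-19},\qquad\|Z\|_{[\ell]}\le2\beta^{10}$$

for some $N$. Therefore $\|F\|_{[\ell]}\le4\beta^{10}$ and $\|Z-F\|_{[\ell]}\le4\beta^{-9}$. Since $\delta_{[\ell]}(E,F)=0$, inequality (6) gives $\delta_{[\ell]}(E,Z)\le5\beta^{-8}$.

*A feasible point of low degree.* Let $V=\sum_{t<a}E_tz^t$. It is normalized and $\|V\|\le\beta$. By (13), $\|V-E\|_{[b]}\le\beta^{-18}$. Applying (6) again,

$$\delta_{[\ell]}(Z,V)\le5\beta^{-8}+(1+2\beta^{10})\beta^{-18}\le\beta^{-7}.$$

So $V$ is feasible in (11), and the selected $X$ has degree less than $a$. By (7) with $Y=Z$,

$$\delta_{[\ell]}(X,V)\le3\beta^{-6}. \tag{14}$$

*Extrapolation.* Put $\ell^*=b$ if $\ell\ge2a$, and $\ell^*=\ell$ otherwise. The polynomials $X(I-V)$ and $V(I-X)$ have degree less than $2a$. If $\ell\ge2a$, then (14) already accounts for all their coefficients. In both cases, therefore, (14) holds with $\ell^*$ in place of $\ell$. As $\ell^*\le b$, inequality (6) gives

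$$\delta_{[\ell^*]}(X,E)\le3\beta^{-6}+(1+\beta)\beta^{-18}\le\beta^{-5}.$$

Apply Lemma 2 with $k=\min\{2\ell^*,T\}$. If the next round is informative, claim 3 of Lemma 3 shows that its length $\ell'$ is at least $k$. Since $\ell'<T$, we conclude that

$$\ell'\ge2\ell^*.$$

In particular, the lengths of informative rounds at least double. A second round with length in $[a,b]$ thus has length at least $2a$. Any informative round after it has length at least $2b>b$. $\square$

**Theorem 1:** Let $\beta\ge100$ and $\Gamma(\beta,d)=\exp(d^2\beta^{21})$. For every plant $G$, horizon $T$ and controller $K^\circ$ satisfying Assumption 1, and for every disturbance $w$, the policy $\pi^\beta$ achieves

$$\|\eta\|_{[T]}\le\Gamma(\beta,d)\,\|\Pi(G,K^\circ)w\|_{[T]}. \tag{15}$$

In particular, its $\ell_1$ gain from $w$ to $\eta$ is at most $\beta\,\Gamma(\beta,d)$ on every plant for which $\|\Pi(G,K^\circ)\|\le\beta$ for some controller $K^\circ$.

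**Proof:** If the output is zero before $T$, then so is $\eta$. Otherwise, (4) and (5) show that the first nonzero output has norm at most $\nu$. This proves (15) if no round starts before $T$. It also shows that the first round starts with $0<S\le\nu$.

Among the rounds that start before $T$, take the last one that starts with $S\le\nu$. All later ones, except the final one, are informative. By Lemma 4, the number of rounds from the chosen one onward is at most

$$2+2(1+d\beta^{19})\le3d\beta^{19}.$$

Each has at most $d$ epochs. By (12), an epoch multiplies $\max\{S,\nu\}$ by at most $\beta^{32}$. Hence

$$\|\eta\|_{[T]}\le\beta^{96d^2\beta^{19}}\nu.$$

Since $96\ln\beta\le\beta^2$, this gives (15). Letting $T\to\infty$ gives the gain bound. $\square$

**Remark 2:** Two properties of the 1-norm drive the proof. The responses to $d$ impulses determine the operator norm. Also, the norm of each column is additive over lags, which bounds the number of intervals in (13). The $H^\infty$ norm has neither property.

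**Remark 3:** The exponents have not been optimized. The probes are proportional to the accumulated signal norm, so (15) controls accumulated and average cost. It gives no horizon-independent bound on peak values under persistent noise.

## IV. Distributionally Robust Design Without a Small-Gain Condition

### A. Arbitrary Model Families

A *model* is a pair $\mathcal M=(G,\Theta)$ of power series as in (1), with $\Theta_0=I$ and $\mathbf y_0=0$. Its *predictor* is

$$R=\Theta^{-1}\begin{bmatrix}I&-G\end{bmatrix},\qquad\text{so that}\quad R\eta=e.$$

For a state-space model, $R_0=[\,I\ \ {-D}\,]$ and $R_k=-C(A-LC)^{k-1}[\,L\ \ B-LD\,]$ for $k\ge1$. Thus $\|R\|<\infty$ when $A-LC$ is Schur stable, as is assumed in [1].

Let $\overline{\mathbb P}$ be an empirical distribution of $(e_0,\dots,e_{T-1})$, with mean norm $\bar e$. Let $\mathcal B_\kappa(\overline{\mathbb P})$ be the type-1 Wasserstein ball of radius $\kappa>0$, with the 1-norm as transport cost. For a family $\mathcal F$ of models, define

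$$J_T(\pi,\mathcal M)=\sup_{\mathbb P\in\mathcal B_\kappa(\overline{\mathbb P})}\mathbb E^{e\sim\mathbb P}\|\eta\|_{[T]},
\qquad
J_T^{\rm known}=\sup_{\mathcal M\in\mathcal F}\ \inf_\pi J_T(\pi,\mathcal M).$$

The infimum is over all policies, including nonlinear ones designed for $\mathcal M$.

**Assumption 2:** The models in $\mathcal F$ have the same $q$ and $m$, and their predictors satisfy $\|R\|\le\gamma$.

**Theorem 2:** Under Assumption 2, the following statements hold.

1. If $J_T^{\rm known}\le\kappa b$ and $\beta=\max\{100,\gamma b\}$, then
   $$\sup_{\mathcal M\in\mathcal F}J_T(\pi^\beta,\mathcal M)\le\Gamma(\beta,d)\,b\,(\bar e+\kappa). \tag{16}$$
2. Suppose that $\kappa=\kappa_0T$ and $\bar e\le cT$ for every $T$, where $\kappa_0>0$ and $c$ are constants. There is one policy $\pi$ with
   $$\sup_T\ \sup_{\mathcal M\in\mathcal F}\frac{J_T(\pi,\mathcal M)}{T}<\infty$$
   if and only if $\sup_TJ_T^{\rm known}/T<\infty$.

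**Proof:** *Proof of 1).* We work modulo $z^T$. Fix $\mathcal M$, a number $b'>b$, and a policy with $J_T(\pi,\mathcal M)\le\kappa b'$. For $j\le q$ and $a>\kappa$, put $\alpha=\kappa/(a+\bar e)$.

Move a fraction $\alpha$ of each atom of $\overline{\mathbb P}$ to the impulse $a\iota_j$. The transport cost is at most $\kappa$. So the response $\eta^a$ of $\pi$ to this impulse satisfies

$$R\eta^a=a\iota_j,\qquad\|\eta^a\|_{[T]}\le\kappa b'/\alpha=b'(a+\bar e).$$

Its first input does not depend on $a$. Take a limit point of $\eta^a/a$ as $a\to\infty$, and then a limit point as $b'\downarrow b$. Collecting these columns gives a $d\times q$ series $\Phi$ with

$$R\Phi=I,\qquad\Phi_0=\operatorname{col}(I,0),\qquad\|\Phi\|_{[T]}\le b.$$

The controller $K^\circ=\Phi^u(\Phi^y)^{-1}$ satisfies $(I-GK^\circ)\Phi^y=\Theta$. By (3), $\Pi(G,K^\circ)=\Phi R$, so Assumption 1 holds.

For $w=\operatorname{col}(\Theta e,0)$ we have $\Phi Rw=\Phi e$. Theorem 1 therefore gives $\|\eta\|_{[T]}\le\Gamma(\beta,d)\,b\,\|e\|_{[T]}$ for every $e$. Every distribution in the ball has $\mathbb E\|e\|_{[T]}\le\bar e+\kappa$, which proves (16).

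*Proof of 2).* Necessity follows from $J_T^{\rm known}\le\sup_{\mathcal M}J_T(\pi,\mathcal M)$. For sufficiency, apply 1) with $b=\sup_TJ_T^{\rm known}/(\kappa_0T)$. The resulting policy does not depend on $T$. $\square$

**Remark 4:** The family need not be compact, convex or connected, and its orders may be unbounded. For a cost $h$ with Lipschitz constant $l_h$, the worst-case expected cost is at most $h(0)$ plus $l_h$ times the bound in (16).

### B. Additive Mismatch of Any Radius

We return to the uncertainty description of [1], including the free response:

$$G=\hat G+\Delta,\qquad\Theta=\hat\Theta+\tilde\Theta,\qquad\mathbf y_0=\hat{\mathbf y}_0+\tilde{\mathbf y}_0,$$

$$\|\Delta\|_{[T]}\le\gamma_1,\qquad\|\tilde\Theta\|_{[T]}\le\gamma_2,\qquad\|\tilde{\mathbf y}_0\|_{[T]}\le\gamma_3.$$

We take $\Delta$ to be time-invariant, as it is whenever the true and nominal systems are LTI.

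**Corollary 1:** Suppose that a controller $\hat K$ achieves $\|\Pi(\hat G,\hat K)\|\le\hat\beta$. Let $\hat\eta$ be its nominal response to $\hat{\mathbf y}_0+\hat\Theta e$. For arbitrary radii, take $\beta=\max\{100,(1+\gamma_1)^2\hat\beta\}$. Then, for every $T$ and $e$, the policy $\pi^\beta$ achieves

$$\|\eta\|_{[T]}\le\Gamma(\beta,d)(1+\gamma_1)\Big(\|\hat\eta\|_{[T]}+\hat\beta\big(\gamma_2\|e\|_{[T]}+\gamma_3\big)\Big).$$

**Proof:** Put

$$U=\begin{bmatrix}I&\Delta\\0&I\end{bmatrix},\qquad K^\circ=\hat K(I+\Delta\hat K)^{-1}.$$

Since $(I-GK^\circ)(I+\Delta\hat K)=I-\hat G\hat K$, formula (3) gives

$$\Pi(G,K^\circ)=U\,\Pi(\hat G,\hat K)\,U^{-1}.$$

Both $U$ and $U^{-1}$ have norm at most $1+\gamma_1$ on the horizon, so Assumption 1 holds. The disturbance $w=\operatorname{col}(\mathbf y_0+\Theta e,0)$ satisfies $U^{-1}w=w$. The claim now follows from (15) and the triangle inequality. $\square$

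## V. Limits of the Result

### A. Failure in the 2-Norm

One might expect Theorem 1 to hold with the $H^\infty$ norm and the $\ell_2$ gain. It fails there for every choice of the constant. Since $z$ is the delay, Hardy spaces below are taken on the unit disc.

We use Carleson's interpolation theorem [15, Ch. VII, Thm. 1.1]. Suppose that points $a_i$ of the disc satisfy

- $|a_i-a_j|\ge c\,|1-\bar a_ia_j|$ for $i\ne j$, where $c>0$, and
- $\sum(1-|a_i|)\le C|\mathcal J|$ for every arc $\mathcal J$, the sum being over the points with $\arg a_i\in\mathcal J$ and $1-|a_i|\le|\mathcal J|$.

Then any values of modulus at most one at these points are interpolated by an $H^\infty$ function whose norm is bounded in terms of $c$ and $C$ only.

**Theorem 3:** There are an absolute constant $\beta_0$ and a family $\mathcal G$ of real rational single-input single-output plants with the following properties.

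1. Each $G\in\mathcal G$ has a controller $K$ with $\|\Pi(G,K)\|_{H^\infty}\le\beta_0$.
2. For every policy,
   $$\sup\{\|\eta\|_{\ell_2}:\ G\in\mathcal G,\ \|w\|_{\ell_2}\le2\}=\infty.$$

The plants have slow unstable poles over nested frequency sets. A controller that knows the sets can attenuate its input on them in advance. A policy that does not know them learns each set too late.

**Proof:** *The family.* Let $h\le1/2$ be a power of two, and let $\mathcal A\subset[1,2)$ be a union of dyadic cells $[\theta,\theta+h)$. Define two finite Blaschke products, both positive at the origin. For each cell, $b^+_{\mathcal A,h}$ has the zeros $(1-h)e^{\pm i\theta}$, and $b^-_{\mathcal A,h}$ has the zeros $(1-h)e^{\pm i(\theta+h/2)}$.

Start with $\mathcal A_1=[1,2)$ and $h_0=1$. At stage $k$, choose a power of two $h_k\le h_{k-1}/2$. Then let $\mathcal A_{k+1}$ be the union of the left halves, or the union of the right halves, of the $h_k$-cells of $\mathcal A_k$. The family $\mathcal G$ consists of all plants

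$$G^{(k)}=\prod_{j=1}^k\frac{b^+_{\mathcal A_j,h_j}}{b^-_{\mathcal A_j,h_j}},\qquad k\ge0,$$

obtained in this way. Each has $G(0)=1$ and $|G|=1$ on the unit circle.

*Proof of 1).* Consider the origin together with the zeros and poles of $G$ in the disc. Any two of these points $a,a'$ satisfy $|a-a'|\ge(1-|a|)/5$. Since $|1-\bar aa'|\le2(1-|a|)+|a-a'|$, the first Carleson condition holds with an absolute constant.

Let $\mathcal J\subset[1,2)$ be a dyadic interval. Let $j_0$ be the first stage with $h_{j_0}\le|\mathcal J|$; if there is none, the Carleson sum is empty. Stage $j\ge j_0$ contributes

$$2|\mathcal J\cap\mathcal A_j|=2\cdot2^{j_0-j}|\mathcal J\cap\mathcal A_{j_0}|$$

to that sum. The total is at most $4|\mathcal J|$. The part of any arc lying in $\pm[1,2)$ is covered by boundedly many dyadic intervals of comparable length and their reflections. So the second condition also holds with an absolute constant.

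We obtain $\varphi\in H^\infty$, bounded by an absolute constant, that equals $1$ at the origin and at the zeros of $G$, and equals $0$ at its poles. Averaging $\varphi(z)$ with $\overline{\varphi(\bar z)}$ makes its coefficients real. Then $K=(\varphi-1)/(G\varphi)$ is a controller, and

$$\Pi(G,K)=\begin{bmatrix}\varphi&-G\varphi\\(\varphi-1)/G&1-\varphi\end{bmatrix}.$$

Every entry lies in $H^\infty$ and has norm at most $1+\|\varphi\|_{H^\infty}$.

*Proof of 2).* We first compute a limit. The Blaschke factor with zero $(1-h)e^{i\theta}$ is

$$1-h\,\frac{e^{i\theta}+z}{e^{i\theta}-(1-h)z}.$$

Taking logarithms produces Riemann sums. For fixed $\mathcal A$, both $b^+_{\mathcal A,h}$ and $b^-_{\mathcal A,h}$ therefore converge locally uniformly in the disc, as $h\to0$, to

$$O_{\mathcal A}(z)=\exp\Big(-\int_{\mathcal A\cup-\mathcal A}\frac{e^{i\theta}+z}{e^{i\theta}-z}\,d\theta\Big). \tag{17}$$

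Here $1/O_{\mathcal A}\in H^\infty$, and $|O_{\mathcal A}|=e^{-2\pi}$ almost everywhere on $\mathcal A$.

Suppose that a policy keeps the supremum in 2) below a finite number $C_1$. Let $w^u$ be an impulse of size $\pm1$ at time zero, with the sign chosen so that $w^u_0\ne u_0$. Write $f=u-w^u$ and $v=w^y$, so that $y=Gf+v$. For every $G\in\mathcal G$ and $\|v\|_{\ell_2}\le1$, we then have

$$f\ne0,\qquad\|f\|_{\ell_2}\le C_1+1,\qquad Gf\in H^2. \tag{18}$$

We construct plants $G^{(k)}$, sets $\mathcal A_{k+1}$ and disturbances with $\|v^{(k)}\|_{\ell_2}\le1-2^{-k}$ such that

$$\lambda_k=\int_{\mathcal A_{k+1}}|f^{(k)}(e^{i\theta})|^2\,d\theta$$

at least doubles at each stage. Here $f^{(k)}$ is the resulting plant input. Begin with $G^{(0)}=1$ and $v^{(0)}=0$. A nonzero $H^2$ function is nonzero almost everywhere on the circle, so $\lambda_0>0$.

Given stage $k$, write $\mathcal A=\mathcal A_{k+1}$ and $G'=G^{(k)}b^+_{\mathcal A,h}/b^-_{\mathcal A,h}$. By (17), $G'\to G^{(k)}$ coefficientwise as $h\to0$. For each $n$, let $v'$ be the truncation of $(G^{(k)}-G')f^{(k)}$ to its first $n$ coefficients. Choose an admissible $h\le1/n$ so small that $\|v'\|_{\ell_2}\le2^{-k-1}$.

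Run the policy on $G'$ with output disturbance $v^{(k)}+v'$, and call the plant input $f'$. By construction,

$$G'f^{(k)}+v^{(k)}+v'=G^{(k)}f^{(k)}+v^{(k)}\quad\text{modulo }z^n.$$

By causality, the first $n$ samples of the closed loop are unchanged. Thus $f'=f^{(k)}$ modulo $z^n$.

By (18), $G'f'\in H^2$. The zeros and poles of $G'$ are distinct, so $f'$ vanishes at the zeros of $b^-_{\mathcal A,h}$. Hence $f'/b^-_{\mathcal A,h}$ lies in $H^2$. It has the same modulus as $f'$ on the circle, and so its norm is at most $C_1+1$.

As $n\to\infty$, the coefficients of this quotient converge to those of $f^{(k)}/O_{\mathcal A}$. Being bounded, the quotient converges weakly in $L^2$. Weak lower semicontinuity gives

$$\liminf_{n\to\infty}\int_{\mathcal A}|f'|^2\,d\theta\ \ge\ \int_{\mathcal A}\frac{|f^{(k)}|^2}{|O_{\mathcal A}|^2}\,d\theta=e^{4\pi}\lambda_k.$$

Fix $n$ with $\int_{\mathcal A}|f'|^2d\theta\ge4\lambda_k$. Set $h_{k+1}=h$, $G^{(k+1)}=G'$ and $v^{(k+1)}=v^{(k)}+v'$. For $\mathcal A_{k+2}$, take whichever union of half-cells carries at least half of this integral. Then $\lambda_{k+1}\ge2\lambda_k$.

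Thus $\lambda_k\to\infty$. This contradicts $\lambda_k\le2\pi(C_1+1)^2$. $\square$

### B. Affine Policies, Time Variation and the Size of the Constant

Three elementary examples show what cannot be improved in the 1-norm. Take $m=q$ and

$$y_t=A_ty_{t-1}+u_t+e_t,\qquad y_{-1}=0. \tag{19}$$

If $A_t=A$ is constant, the predictor is $R=[\,I-Az\ \ {-I}\,]$. The controller $K^\circ=-Az$ gives $E=\operatorname{col}(I,-Az)R$. Hence

$$\|E\|\le(1+\|A\|)^2,\qquad\|Ew\|_{[T]}\le(1+\|A\|)\|e\|_{[T]}.$$

**Proposition 1:** Suppose that a policy guarantees $\|\eta\|_{[T]}\le g\|e\|_{[T]}$ for all $e$ and for all systems (19) in a given family.

1. If $q=1$, the family is $A_t=A\in[-3,3]$, and the policy is affine, possibly time-varying, then $g\ge(3/2)^{T-1}$.
2. If $q=1$ and the family consists of all sequences $A_t\in\{-3,3\}$, then $g\ge3^{T-1}$.
3. If the family consists of all constant $A$ with spectral norm at most $3$, and $T>q/2$, then $g\ge3^{\lfloor q/2\rfloor}$.

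**Proof:** Taking $e=0$ shows that $u_0=0$. Now take $e=\iota_1$.

In 1), induction shows that $y_t$ is a monic polynomial of degree $t$ in $A$. By Chebyshev's theorem, its maximum modulus on $[-3,3]$ is at least $(3/2)^t$.

In 2), the input $u_t$ is determined before $A_t$ acts. One of the two signs gives $|y_t|\ge3|y_{t-1}|$.

For 3) we follow the idea of [11]. Let $a_0,a_1,\dots$ be the Gram–Schmidt orthonormalization of $y_0,y_1,\dots$, and put $\rho_t=\langle y_t,a_t\rangle$. The outputs before time $t$ depend only on $Aa_0,\dots,Aa_{t-2}$. For $1\le t\le q/2$, choose a unit vector $b_t$ orthogonal to $a_0,\dots,a_{t-1}$ and to $b_1,\dots,b_{t-1}$. Set $Aa_{t-1}=\pm3b_t$. One of the signs gives

$$\rho_t\ge|\langle y_t,b_t\rangle|\ge3\rho_{t-1}.$$

Extending $A$ by zero on the orthogonal complement keeps its spectral norm at most $3$. Finally, $\|y_t\|\ge\rho_t\ge3^t$. $\square$

**Remark 5:** By 1), Theorem 1 cannot be achieved with an affine policy. By 2), it does not extend to time-varying plants, although $u_t=-A_ty_{t-1}$ works when the plant is known. In 3), we have $\|A\|\le3\sqrt q$. So for $d=2q$ and $\beta=\max\{100,16q\}$, any constant in (15) is at least $3^{\lfloor q/2\rfloor}/(4\sqrt q)$. This rules out a constant polynomial in $\beta$ and $d$.

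## VI. Conclusion

For unconstrained LTI plants measured in the 1-norm, not knowing the model costs a factor that depends only on the number of channels and on a bound for the known-model gain. A policy that alternates affine probing with linear programming attains such a factor, with no nominal model, order bound or small-gain condition. For families with bounded predictors and zero initial state, under linear scaling of the Wasserstein radius and sample norm, this determines exactly when the distributionally robust cost per step can be kept bounded. No such factor exists in the 2-norm.

The best dependence on $\beta$ and $d$, the other $\ell_p$ norms, and the treatment of signal constraints remain open.
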